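\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\cost}{\mathit{sc}}
\newcommand{\ML}{\mathit{C1ML}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{\LARGE The Metric Distortion of C1 Maximal Lottery Rules: A Short Proof via Two Medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frank and Lederer showed that C1 maximal lottery rules have metric distortion $4$ for the total cost, and that no randomized rule that sees only the majority relation does better when the number of alternatives is unbounded. We give a short, self-contained proof of their theorem, including both of its lower bounds for every fixed number $m\geq 3$ of alternatives. The upper bound follows from two medians, one over the voters and one over the lottery. The lower bounds follow by padding two explicit profiles with two kinds of voters. The proof needs no distances in the majority graph and no results on uncovered sets, uniqueness of maximal lotteries, or realizability of tournaments. For even $m\geq 4$, it also improves their lower bound for C1 maximal lottery rules from $4-3^{2-m/2}$ to $4-3^{1-m/2}$.
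\end{abstract}

\section{Introduction}

When a group makes a decision by voting, the ballots usually show how each voter ranks the alternatives, but not how much is at stake for her. The \emph{metric distortion} of \citet{ABP15} measures the price of this missing information. Voters and alternatives lie in an unknown metric space, and voters rank closer alternatives higher. A \emph{randomized social choice function (RSCF)} sees only the rankings and returns a lottery over the alternatives. It is judged by the worst-case ratio between the voters' expected total distance to the winner and their total distance to the best alternative.

Many classical rules use even less information. They are \emph{majoritarian}, which means that they only ask who wins each pairwise majority vote. A prominent way to randomize on this basis is to play an optimal strategy in the zero-sum game in which two players name alternatives and the majority decides between them. The resulting rules are the \emph{C1 maximal lottery (C1ML) rules} \citep{Fish84}. The main theorem of \citet[Theorem~1]{FrLe24} says that these rules have metric distortion $4$ and that, with an unbounded number of alternatives, no majoritarian RSCF does better. Its proof first characterizes the distortion of majoritarian RSCFs by shortest paths in the majority relation and then draws on three results from tournament theory.

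\paragraph{Our Contribution.}
We prove the whole theorem from the definitions, without the characterization and without the three external results.

For the upper bound, we sort the alternatives by cost instead of following paths. Let the optimal cost be $s$. A median over the voters shows that an alternative wins a majority vote whenever it is cheaper than its opponent by more than $2s$. Under a C1 maximal lottery, the median cost is therefore at most $3s$. An alternative of cost above $5s$ loses to this cheaper half of the lottery and so receives no probability. The expected cost is then at most the average of $3s$ and $5s$.

For the lower bounds, we never build a profile from a prescribed majority relation. We keep a given profile and add two kinds of voters, who leave the majority relation unchanged and push the cost ratios towards $1$, $3$, and $5$. Applied to the cyclic shifts of one ranking, this gives the bound for majoritarian RSCFs. Applied to a nested three-voter cycle, it gives the bound for C1ML rules, with a small improvement when the number of alternatives is even. Table~\ref{tab:comparison} lists what these arguments replace.

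\begin{table}[t]
\centering\small
\caption{The ingredients of the original proof and their replacements.}
\label{tab:comparison}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{2.3cm}YY@{}}
\toprule
Step & \citet{FrLe24} & This paper\\
\midrule
Upper bound & Induction on the majority distance, and a theorem of \citet{DuLa99} & Two medians\\
\addlinespace
Bad metrics & A new profile built from distance layers and voter pairs for individual comparisons; a second construction for infinite distances & The given profile and two added rankings\\
\addlinespace
Lower bound for C1ML rules & The theorem of \citet{McGa53}, a uniqueness theorem \citep{LLL97}, and an explicit equilibrium to be verified & Three voters and the recursion $c\mapsto(c+3+5)/3$\\
\addlinespace
Lower bound for majoritarian RSCFs & McGarvey's theorem, symmetrization of the lottery, and infinite distances for even $m$ & One average over a cyclic profile\\
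\bottomrule
\end{tabularx}
\end{table}

\paragraph{Related Work.}
The best possible metric distortion is $3$ for deterministic rules \citep{ABE+18,GHS20}, and it lies between $2.112$ and $2.125$ for RSCFs \citep{ChRa22,CFH+26}. It is $3$ for RSCFs that see only the pairwise vote counts \citep{GKM17,CRWW24}, and $5$ for deterministic majoritarian rules \citep{ABE+18}.

Our closest source is the proof of \citet{FrLe24}, and we keep several of its ideas. These are the split into cost ratios $3$ and $5$, the positions of the points in the bad metric, and, for an odd number of alternatives, the two majority relations behind the lower bounds. Further credits accompany the individual steps below.

The constant $4$ also arises for other objectives. \citet{AnPo17} obtained it as an upper bound for the median cost, using a different lottery on the uncovered set. \citet{KKKM26} show that C1 maximal lotteries have distortion at most $4$ for every $\alpha$-percentile cost with $\frac12\leq\alpha<1$. They match this asymptotically for majoritarian rules by nesting three-cycles in a three-voter profile. They also show that an asymmetric variant of the game yields a rule with total-cost distortion at most $4-\frac1m$ on $m$ alternatives. These results concern other objectives or other rules, and we do not use them.

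\section{Model}

We follow the notation of \citet{FrLe24}. A \emph{preference profile} $R$ consists of a finite, non-empty set of voters $V_R$, a set of alternatives $X_R=\{x_1,\dots,x_m\}$, and a strict ranking $\succ_v$ of $X_R$ for each voter $v$. The number of voters is arbitrary. The \emph{majority relation} is given by $x\succsim_R y$ if at least as many voters prefer $x$ to $y$ as prefer $y$ to $x$. Its strict part is $\succ_R$, and we say that $x$ \emph{beats} $y$ if $x\succ_R y$.

\subsection{Randomized Social Choice Functions}

A \emph{lottery} $p$ is a probability distribution on $X_R$. We write $p(Y)=\sum_{x\in Y}p(x)$ and identify each alternative with the lottery that selects it with certainty. An \emph{RSCF} $f$ assigns a lottery $f(R)$ to every profile $R$. It is \emph{majoritarian} if $f(R)=f(R')$ whenever ${\succsim_R}={\succsim_{R'}}$.

\paragraph{C1ML rules.}
Let $g_R(x,y)$ be $1$ if $x$ beats $y$, $-1$ if $y$ beats $x$, and $0$ otherwise. For lotteries, let $g_R(p,q)=\sum_{x,y}p(x)q(y)g_R(x,y)$, so that $g_R(p,p)=0$. The set of \emph{C1 maximal lotteries} is
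\[
\ML(R)=\{p\colon g_R(p,q)\geq 0\text{ for all lotteries }q\}.
\]
It depends only on $\succsim_R$. A \emph{C1ML rule} is an RSCF with $f(R)\in\ML(R)$ for all $R$; such rules exist by the minimax theorem. We allow majority ties and assume nothing about how $f$ chooses from $\ML(R)$.

\subsection{Metric Distortion}

A \emph{metric} for $R$ is a non-negative, symmetric function $d$ on pairs from $V_R\cup X_R$ that vanishes on the diagonal and obeys the triangle inequality. As usual, distinct points may have distance $0$. Let $D(R)$ be the set of metrics that are \emph{consistent} with $R$, i.e., for which $x\succ_v y$ implies $d(v,x)\leq d(v,y)$. The \emph{social costs} of alternatives and lotteries are $\cost(x,d)=\sum_{v\in V_R}d(v,x)$ and $\cost(p,d)=\sum_x p(x)\cost(x,d)$. We set
\[
\dist(p,R)=\sup_{d\in D(R)}\frac{\cost(p,d)}{\min_{x\in X_R}\cost(x,d)},
\]
where $0/0=1$ and $t/0=\infty$ for $t>0$. The \emph{metric distortion} $\dist_m(f)$ of an RSCF $f$ is the supremum of $\dist(f(R),R)$ over all profiles $R$ on $m$ alternatives.

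\section{Analysis of C1ML Rules}

We need two facts about metrics, one for each direction. The first says that an alternative cannot be much more expensive than one that it beats or ties.

\begin{proposition}\label{prop:median}
Let $R$ be a profile, $d\in D(R)$, and $x,y,o\in X_R$. If $x\succsim_R y$, then $\cost(x,d)\leq\cost(y,d)+2\cost(o,d)$.
\end{proposition}

\begin{proof}
Let $h(u)=d(u,x)-d(u,y)$ for $u\in V_R\cup X_R$. By the triangle inequality, $|h(v)-h(o)|\leq 2d(v,o)$. At least half of the voters $v$ have $h(v)\leq 0$, so the numbers $h(v)$, $v\in V_R$, have a median $\mu\leq 0$. A median minimizes $\sum_v|h(v)-t|$ over $t\in\mathbb{R}$: moving $t$ by $\delta$ away from $\mu$ raises at least half of the terms by $\delta$ and lowers none by more than $\delta$. Hence,
\[
\cost(x,d)-\cost(y,d)=\sum_v h(v)\leq\sum_v|h(v)-\mu|\leq\sum_v|h(v)-h(o)|\leq 2\cost(o,d).\qedhere
\]
\end{proof}

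\citet{FrLe24} obtain this inequality inside their induction on paths by matching voters, and related bounds are due to \citet{ABE+18} and \citet{Kemp20}. The calculation above adapts the well-known proof that a mean lies within one standard deviation of a median \citep{Mall91}.

For the second fact, define for a profile $R$ and alternatives $x,o\in X_R$
\[
c_R(x,o)=\begin{cases}
1&\text{if }x=o,\\
3&\text{if }x\neq o\text{ and }x\succsim_R o,\\
5&\text{if }o\succ_R x,
\end{cases}
\qquad\text{and}\qquad c_R(p,o)=\sum_x p(x)c_R(x,o).
\]
These numbers can be approached as cost ratios without changing the majority relation.

\begin{proposition}\label{prop:padding}
For every profile $R$, alternative $o\in X_R$, and $\epsilon>0$, there is a profile $R'$ on $X_R$ such that ${\succsim_{R'}}={\succsim_R}$ and $\dist(p,R')\geq(1-\epsilon)\,c_R(p,o)$ for all lotteries $p$.
\end{proposition}

\begin{proof}
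Let $A$ and $B$ list, in any order, the alternatives $x$ with $c_R(x,o)=3$ and $c_R(x,o)=5$, respectively. Let $\overleftarrow{A}$ and $\overleftarrow{B}$ be the reversed lists. We obtain $R'$ by adding to the $n$ voters of $R$ two groups of $N$ voters each, whose rankings from best to worst are
\[
(o,\overleftarrow{B},\overleftarrow{A})\qquad\text{and}\qquad(A,o,B).
\]
The groups cancel on all comparisons except those of $o$ with $B$. There, both groups support $o$, which already wins. Thus ${\succsim_{R'}}={\succsim_R}$.

On the real line, put $B$ at $-2$, the alternative $o$ and the first group at $0$, the second group at $1$, and $A$ at $2$. Put the original voters at one extra point that has distance $2$ from each of these four locations. This defines a metric $d$ because the four locations have diameter $4$. The distances to $o$, $A$, and $B$ are $0,2,2$ for the first group, $1,1,3$ for the second group, and $2,2,2$ for the original voters. Therefore $d\in D(R')$ and $\cost(x,d)=Nc_R(x,o)+2n$ for all $x$. It follows that
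\[
\dist(p,R')\geq\frac{\cost(p,d)}{\cost(o,d)}\geq\frac{N}{N+2n}\,c_R(p,o),
\]
and it remains to choose $N$ large.
\end{proof}

The four locations are taken from the construction of \citet{FrLe24}, and cancellation by reversed rankings goes back to \citet{McGa53}. Because we retain the voters of $R$, no majority comparison has to be rebuilt.

We can now prove the theorem. It is Theorem~1 of \citet{FrLe24}, except that their lower bound in Claim~(1) is $4-(\frac13)^{\lfloor(m-3)/2\rfloor}$. This equals ours for odd $m$ and is smaller for even $m$.

\begin{theorem}\label{thm:main}
Let $m\geq 3$.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Every C1ML rule $f$ satisfies $4-3^{1-\lfloor m/2\rfloor}\leq\dist_m(f)\leq 4$.
\item Every majoritarian RSCF $f$ satisfies $\dist_m(f)\geq 4-\frac3m$ if $m$ is odd, and $\dist_m(f)\geq 4-\frac{3}{m-1}$ if $m$ is even.
\end{enumerate}
\end{theorem}

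\begin{proof}
\textbf{Claim (1), upper bound:}
Fix a profile $R$, a lottery $p\in\ML(R)$, and a metric $d\in D(R)$. Let $o$ be an alternative of minimal social cost $s$, and let
\[
L=\{x\colon\cost(x,d)\leq 3s\},\qquad H=\{x\colon\cost(x,d)>5s\}.
\]
By Proposition~\ref{prop:median}, $o$ beats every alternative outside of $L$, and every alternative in $L$ beats every alternative in $H$. The first fact gives $0\leq g_R(p,o)\leq p(L)-(1-p(L))$, so $p(L)\geq\frac12$. The second then gives
\[
g_R(p,z)\geq p(L)-\bigl(1-p(L)-p(z)\bigr)\geq p(z)\qquad\text{for all }z\in H.
\]
Since $g_R(p,z)\geq 0$ for all other $z$, we get $0=g_R(p,p)=\sum_z p(z)g_R(p,z)\geq\sum_{z\in H}p(z)^2$. Thus $p(H)=0$, and
\[
\cost(p,d)\leq 3s\,p(L)+5s\,(1-p(L))\leq 4s.
\]

\medskip
\textbf{Claim (1), lower bound:}
We construct for every $m\geq 1$ a three-voter profile $R_m$ on $\{x_1,\dots,x_m\}$ such that
\begin{equation}\label{eq:nested}
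c_{R_m}(p,x_1)=4-3^{1-\lfloor m/2\rfloor}\qquad\text{for all }p\in\ML(R_m).
\end{equation}
This suffices. Indeed, the profile $R'$ that Proposition~\ref{prop:padding} provides for $R_m$ and $o=x_1$ has $f(R')\in\ML(R')=\ML(R_m)$, and $\epsilon$ is arbitrary.

For $m=1$, both sides of \eqref{eq:nested} are $1$. For $m=2$, let all voters prefer $x_2$ to $x_1$. Then $g_{R_2}(p,x_2)=-p(x_1)\geq 0$ forces $p=x_2$, and both sides are $3$.

Now let $R_m$ be given, with rankings $P_1,P_2,P_3$ of $S=\{x_1,\dots,x_m\}$. With $a=x_{m+1}$ and $b=x_{m+2}$, let $R=R_{m+2}$ consist of the rankings
\[
(P_1,b,a),\qquad(b,a,P_2),\qquad(a,P_3,b).
\]
Every member of $S$ beats $b$, $b$ beats $a$, and $a$ beats every member of $S$. The comparisons within $S$ are those of $R_m$. Take $p\in\ML(R)$, and let $p'$ be $p$ conditioned on $S$, or any lottery on $S$ if $p(S)=0$. The three numbers
\[
g_R(p,a)=p(b)-p(S),\qquad g_R(p,b)=p(S)-p(a),\qquad g_R(p,p')=p(a)-p(b)
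\]
are non-negative and sum to $0$, so $p(a)=p(b)=p(S)=\frac13$. Every lottery $q$ on $S$ therefore satisfies $g_{R_m}(p',q)=3g_R(p,q)\geq 0$, which means that $p'\in\ML(R_m)$. By induction,
\[
c_R(p,x_1)=\tfrac13\bigl(c_{R_m}(p',x_1)+3+5\bigr)=4-3^{-\lfloor m/2\rfloor}.
\]
This is \eqref{eq:nested} for $m+2$.

\medskip
\textbf{Claim (2):}
Let $\ell$ be the odd number in $\{m-1,m\}$. Let $R$ consist of the $\ell$ cyclic shifts of $(x_1,\dots,x_\ell)$, each followed by $x_m$ if $m$ is even. For $1\leq k<\ell$, exactly $k$ voters prefer $x_{j+k}$ to $x_j$, with indices taken modulo $\ell$. So each of $x_1,\dots,x_\ell$ beats half of the other $\ell-1$ and loses to the remaining half. For each such alternative $x$,
\[
\sum_{j=1}^{\ell}c_R(x,x_j)=1+3\cdot\frac{\ell-1}{2}+5\cdot\frac{\ell-1}{2}=4\ell-3.
\]
If $m$ is even and $x=x_m$, the sum is $5\ell$, which is larger. Averaging over $x$ according to $f(R)$ shows that $c_R(f(R),x_j)\geq 4-\frac3\ell$ for some $j\leq\ell$. We apply Proposition~\ref{prop:padding} with $o=x_j$. As $f$ is majoritarian, $f(R')=f(R)$, and so $\dist_m(f)\geq(1-\epsilon)(4-\frac3\ell)$ for every $\epsilon>0$.
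\end{proof}

\paragraph{Remark 1.}
Two of the steps have classical counterparts. The proof that $p(H)=0$ is a version, for cost levels, of the fact that maximal lotteries avoid covered alternatives \citep{DuLa99}. The step from $R_m$ to $R_{m+2}$ verifies a special case of composition-consistency \citep{LLL96,BBS16}. The gain for even $m$ comes from starting this recursion with two alternatives, whereas \citet{FrLe24} append an alternative that loses every comparison. For $m=4$, the lower bound rises from $3$ to $\frac{11}{3}$.

\paragraph{Remark 2.}
The characterization in Proposition~1 of \citet{FrLe24} contains more than Theorem~\ref{thm:main} requires, and we do not recover all of it. Its upper bound follows by applying our Proposition~\ref{prop:median} along a path. Its lower bound also distinguishes between majority distances of $2$ and more, which our Proposition~\ref{prop:padding} does not. They use this extra precision to identify the best majoritarian RSCF for each fixed $m$.

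\section{Conclusion}

The distortion of C1ML rules can be read off from three cost ratios. A median over the voters and a median over the lottery show that at least half of the probability lies within $3$ times the optimal cost and all of it within $5$ times. Two added rankings bring the ratios arbitrarily close to $1$, $3$, and $5$, and both lower bounds then reduce to averaging these numbers. Our argument does not determine whether the bound $4-\frac3m$ for majoritarian RSCFs is tight for all odd $m$, which \citet{FrLe24} confirmed by computer for $m\leq 9$.

\end{document}
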